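# Stability of Weakly Efficient Solution Sets for Optimization with Set-Valued Maps: The Exact Hypothesis and a Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous compact-valued objectives on a fixed compact Hausdorff feasible set $V$. Their values lie in a Banach space $Y$, ordered by a closed convex cone $C\neq Y$ with nonempty interior. Luo proved that the weakly efficient solution set is generically stable when the underlying space is metric. We first show that, unless $C$ is a half-space, generic stability holds if and only if the hyperspace of compact subsets of $V$ contains a dense completely metrizable subspace. This condition is strictly weaker than the one that characterizes the scalar case. Secondly, let the underlying space be metric, let $V$ be infinite with entropy numbers $\delta(k)$, and let $\dim Y=m<\infty$. We construct one random perturbation after which, almost surely, a small error $r$ in the objective moves the solution set by at most $4\delta(r^{-\beta})$, for every $0<\beta<1/m$. For the componentwise order with $m\ge2$, we prove a lower bound of the same form for $\beta>1/m$.

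**Key words:** Essential Weakly Efficient Solution, Generic Stability, Hyperspace, Prevalence, Entropy Numbers.

**AMS (MOS) subject classification:** 90C29, 90C31, 54B20, 54E52.

## 1 Introduction and Preliminaries

Luo [11, Theorem 3.2] proved that, on a compact metric space, the set-valued optimization problems with a stable weakly efficient solution set form a residual set. The proof rests on Fort's theorem [5], which needs metrizability and gives no rate. Our aim is to improve both the hypothesis and the conclusion.

First, Theorem 3.1 replaces metrizability by a necessary and sufficient condition on the compact feasible set. Theorem 3.2 exhibits a feasible set on which generic stability fails for one criterion and holds for two or more. Secondly, for infinite compact metric feasible sets and $m$ criteria, Theorem 4.1 bounds the modulus of stability of almost every problem. For example, if $V\subset\mathbb R^n$, a small error $r$ moves the solution set by at most $\exp(-r^{-\beta})$ for every $0<\beta<1/m$. Theorem 4.2 shows that $1/m$ is the exact threshold on a cube, for the componentwise order with $m\ge2$.

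Generic stability and essential solutions in vector and set optimization are also studied in [10, 16, 17, 18]. To our knowledge, those results are set in metric spaces and are qualitative. The closest earlier result is due to Čoban, Kenderov and Revalski [2]: scalar minimization of bounded continuous functions on a completely regular space is generically well-posed exactly when the space contains a dense completely metrizable subspace. The half-space case of Theorem 3.1 is essentially their theorem, and we use their method of nested disjoint families. A hypothesis of the same kind appears in recent work on supinf problems [6]. Section 4 borrows the winner and loser gaps of Beier and Vöcking [1] and the exponential shifts of Miller, Peng and Xu [13]. For stability radii of randomly perturbed discrete scalar problems, see [4].

Throughout, $X$ is a compact Hausdorff space and $V\subset X$ is nonempty and closed. In [11], $V$ is given by a fixed set-valued constraint, which plays no further role. The space $Y$ is a real Banach space, and $C\ne Y$ is a closed convex cone with $\operatorname{int}C\ne\emptyset$. By the separation theorem, $C$ is a half-space exactly when $C\cup(-C)=Y$. We study

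$$\text{(MP)}\qquad \min\nolimits_{\operatorname{int}C}F(x)\quad\text{s.t. } x\in V .$$

For a Hausdorff space $T$, let $K(T)$ be the space of nonempty compact subsets of $T$ with the Vietoris topology. A base consists of the sets

$$\langle O_1,\dots,O_l\rangle=\Big\{A: A\subset\bigcup_jO_j,\ A\cap O_j\ne\emptyset\text{ for all }j\Big\},\qquad O_j\text{ open}.$$

Finite sets are dense in $K(T)$. If $T$ is compact, so is $K(T)$. If $T$ is a complete metric space, the Hausdorff metric $h$ is complete and induces the Vietoris topology (see [12]).

Let $M$ be the set of continuous maps $F:X\to K(Y)$, with the complete metric $\rho(F,F')=\sup_xh(F(x),F'(x))$. Let $M_1$ be the closed subset of single-valued maps. The letter $\mathcal M$ stands for either $M$ or $M_1$.

**Definition 1.1:** A point $x\in V$ is a weakly efficient solution for $F$ if $(y-F(V))\cap\operatorname{int}C=\emptyset$ for some $y\in F(x)$. The set of these points is $S(F)$.

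**Definition 1.2:** A point $x\in S(F)$ is essential relative to $\mathcal M$ if each neighborhood of $x$ meets $S(F')$ for all $F'\in\mathcal M$ near $F$. The problem $F$ is essential if all points of $S(F)$ are.

Fix $e\in Y$ such that $e+y\in C$ whenever $\|y\|\le1$, and put $\xi(y)=\min\{t: te-y\in C\}$.

**Lemma 1.1:** ([7]) *The function $\xi$ is finite and sublinear, and $\xi(y+te)=\xi(y)+t$. Moreover, $\xi(y)\le0$ iff $y\in-C$, and $\xi(y)<0$ iff $y\in-\operatorname{int}C$.*

Hence $\xi(y+c)>\xi(y)$ for $c\in\operatorname{int}C$. The choice of $e$ gives $\xi(y)\le\|y\|$, so $\xi$ is $1$-Lipschitz.

**Definition 1.3:** A sequence $(\mathcal U_n)$ of families of nonempty open subsets of $T$ is *shrinking* if each $\mathcal U_n$ has dense union, and $\bigcap_n\overline{U_n}$ is a single point whenever the sets $U_n\in\mathcal U_n$ have the finite intersection property.

The following criterion is standard (compare [2]).

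**Lemma 1.2:** *A compact Hausdorff space $T$ contains a dense completely metrizable subspace if and only if it has a shrinking sequence.*

**Proof:** Let $T_0$ be dense and carry a complete compatible metric. Let $\mathcal U_n$ consist of the nonempty open sets $U$ with $\operatorname{diam}(U\cap T_0)<1/n$. This family covers $T_0$. If the sets $U_n\in\mathcal U_n$ have the finite intersection property, points $a_n\in T_0\cap U_1\cap\dots\cap U_n$ converge to some $a\in T_0$, and $a\in\bigcap\overline{U_n}$. For large $n$, any given closed neighborhood of $a$ contains $U_n\cap T_0$, and hence $\overline{U_n}$. So $\bigcap\overline{U_n}=\{a\}$.

Conversely, let $(\mathcal U_n)$ be shrinking and put $\mathcal V_0=\{T\}$. Let $\mathcal V_n$ be a maximal disjoint family of nonempty open sets, each with closure inside a member of $\mathcal U_n$ and inside a member of $\mathcal V_{n-1}$. Each $\mathcal V_n$ has dense union, so $T_0=\bigcap_n\bigcup\mathcal V_n$ is dense by Baire's theorem. Every decreasing sequence $W_n\in\mathcal V_n$ has a one-point intersection and, by compactness, is a neighborhood base at that point. Thus $T_0$ is homeomorphic to the set of such sequences, which is closed in the product of the discrete spaces $\mathcal V_n$. □

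## 2 Weakly Efficient Solution Mapping

For $F\in M$ put
$$p_F(x,w)=\min_{y\in F(x)}\xi(y-w).$$
This function is continuous, $p_F(x,w+te)=p_F(x,w)-t$, and
$$|p_F(x,w)-p_{F'}(x,w')|\le\rho(F,F')+\|w-w'\|.\tag{2.1}$$

**Lemma 2.1:**

1. *Every minimizer of $p_F(\cdot,w)$ on $V$ lies in $S(F)$. Every $x\in S(F)$ is such a minimizer for some $w\in F(x)$.*
2. *([11, Theorem 2.1]) $S$ is upper semicontinuous with nonempty compact values.*
3. *Let $O$ be open in $V$, $x_0\in O$ and $w\in Y$. If $p_F(x,w)>p_F(x_0,w)$ for all $x\in V\setminus O$, then $S(F')\cap O\neq\emptyset$ for all $F'$ near $F$.*

**Proof:** (1) Suppose the minimum is attained at $x$ and $y\in F(x)$. A point $z\in F(V)\cap(y-\operatorname{int}C)$ would give $\xi(z-w)<\xi(y-w)$, which is impossible. Conversely, if $y$ is as in Definition 1.1, then $p_F(x,y)\le0\le p_F(x',y)$ for all $x'\in V$.

(2) By (1), $S(F)\ne\emptyset$. The function $x\mapsto\max_{y\in F(x)}\min_{z\in F(V)}\xi(z-y)$ is continuous and nonpositive on $V$, and its zero set there is $S(F)$. It changes by at most $2\rho(F,F')$ when $F$ is replaced by $F'$. The assertion follows by compactness.

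(3) This follows from (1), (2.1) and the compactness of $V\setminus O$. □

By (2), $F$ is essential relative to $\mathcal M$ exactly when $S:\mathcal M\to K(V)$ is continuous at $F$. The next lemma shows that a small perturbation can place the solution set almost arbitrarily inside finitely many open sets.

**Lemma 2.2:** *Let $F\in\mathcal M$ and $r>0$. There are nonempty open sets $W_1,\dots,W_k\subset V$ with the following property. Let $O_1,\dots,O_l$ be pairwise disjoint nonempty open subsets of $V$, with $l=1$ if $C$ is a half-space. Suppose each $O_j$ lies in some $W_i$ and each $W_i$ contains some $O_j$. Then $S$ maps some nonempty open subset of $\{F'\in\mathcal M:\rho(F,F')<r\}$ into $\langle O_1,\dots,O_l\rangle$.*

*If $C$ is a half-space, one can take $k=1$. If $F\equiv\{0\}$, one can take $k=1$ and $W_1=V$.*

**Proof:** Choose $s>0$ with $(2\|e\|+1)s<r$. By compactness there are $y_1,\dots,y_k\in F(V)$ with
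$$F(V)\subset\bigcup_i(y_i-se+\operatorname{int}C).\tag{2.2}$$
If $y_i-y_{i'}\in C$ for some $i\ne i'$, we may discard $y_i$. So we may assume that the $y_i$ are pairwise incomparable. Choose $0<\eta<s/3$ with $\xi(y_{i'}-y_i)\ge5\eta$ for $i\ne i'$. Then also $\|y_{i'}-y_i\|\ge5\eta$. Put
$$W_i=\{x\in V:\operatorname{dist}(y_i,F(x))<\eta\}.$$
The last two assertions of the lemma are now clear.

Let the sets $O_j$ be given. Choose pairwise incomparable vectors $v_1,\dots,v_l$ of norm less than $\eta$. For $l\ge2$, small distinct multiples of a vector outside $C\cup(-C)$ will do. Define
$$I=\{(i,j):O_j\subset W_i\},\qquad a_{ij}=y_i-2se+v_j,\qquad A=\{a_{ij}:(i,j)\in I\}.$$
Then
$$\xi(a_{i'j'}-a_{ij})>0\qquad\text{for }(i,j)\ne(i',j').\tag{2.3}$$
Indeed, the left side is at least $3\eta$ if $i\neq i'$, and equals $\xi(v_{j'}-v_j)$ if $i=i'$.

Pick $x_j\in O_j$ and continuous functions $\chi_j:X\to[0,1]$ with disjoint supports, such that $\chi_j(x_j)=1$ and $\chi_j=0$ on $V\setminus O_j$. Pick continuous $\psi_i:Y\to[0,1]$, equal to $1$ for $\|y-y_i\|\le\eta$ and to $0$ for $\|y-y_i\|\ge2\eta$. Set
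$$F'(x)=\Big\{y+\sum_{(i,j)\in I}\chi_j(x)\psi_i(y)(a_{ij}-y):\ y\in F(x)\Big\}.$$
At most one term of the sum is nonzero. Hence $F'\in\mathcal M$ and $\rho(F,F')\le2s\|e\|+3\eta<r$. Also $a_{ij}\in F'(x_j)$ for $(i,j)\in I$.

Since $se-v_j\in C$, (2.2) gives $F(V)\subset A+\operatorname{int}C$. If $\psi_i(y)\ne0$, then
$$y-a_{ij}=2se+(y-y_i-v_j)\in\operatorname{int}C.$$
Consequently, for $x\in V$, every point of $F'(x)$ either lies in $A+\operatorname{int}C$ or equals some $a_{ij}$ with $x\in O_j$. As $A\subset F'(V)$, this gives $S(F')\subset\bigcup_jO_j$. Together with (2.3), it also gives
$$p_{F'}(x,a_{ij})>0\ge p_{F'}(x_j,a_{ij})\qquad\text{for }(i,j)\in I,\ x\in V\setminus O_j.$$
By Lemma 2.1(2) and (3), $S$ maps a neighborhood of $F'$ into $\langle O_1,\dots,O_l\rangle$. □

We treat the two kinds of cone together.

- If $C$ is not a half-space, let $T=K(V)$, and let $\widehat W=W$ for open $W\subset T$.
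- If $C$ is a half-space, let $T=V$, identified with the singletons in $K(V)$, and let $\widehat W=\langle W\rangle$.

In both cases $W\mapsto\widehat W$ preserves finite intersections, and $\widehat\emptyset=\emptyset$. For $a\in T$, the sets $\widehat W$ with $a\in W$ form a neighborhood base at $a$ in $K(V)$.

**Definition 2.1:** An open set $\mathcal O\subset\mathcal M$ *controls* a nonempty open set $W\subset T$ if, for every nonempty open $W'\subset W$, the mapping $S$ sends some nonempty open subset of $\mathcal O$ into $\widehat{W'}$.

**Lemma 2.3:** *Every nonempty open $\mathcal O\subset\mathcal M$ controls some nonempty open subset of $T$. Moreover, $\mathcal M$ controls $T$.*

**Proof:** Apply Lemma 2.2 to a ball contained in $\mathcal O$. If $C$ is a half-space, $\mathcal O$ controls $W_1$.

Otherwise let $W=\langle W_1,\dots,W_k\rangle$. A nonempty open $W'\subset W$ contains a finite set $\{x_1,\dots,x_l\}$. It therefore contains $\langle O_1,\dots,O_l\rangle$ for small disjoint neighborhoods $O_j$ of the points $x_j$. We may require $O_j\subset W_i$ whenever $x_j\in W_i$, and then Lemma 2.2 applies.

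For the last assertion, take $F\equiv\{0\}$. □

## 3 Essential Weakly Efficient Solutions on Arbitrary Compact Sets

**Theorem 3.1:** *Let $\mathcal M$ be $M$ or $M_1$. If $C$ is not a half-space, the following are equivalent:*

1. *There is a dense $G_\delta$ set $Q\subset\mathcal M$ such that every $F\in Q$ is essential relative to $\mathcal M$.*
2. *$K(V)$ contains a dense completely metrizable subspace.*

*If $C$ is a half-space, the same holds with $V$ in place of $K(V)$.*

**Proof:** By Lemma 1.2, we must show that (1) holds exactly when $T$ has a shrinking sequence.

Let $(\mathcal U_n)$ be shrinking. Let $H_n$ be the union of all open sets $\mathcal O\subset\mathcal M$ such that $S(\mathcal O)\subset\widehat U$ for some $U\in\mathcal U_n$. Any nonempty open set in $\mathcal M$ controls some $W$, and $W$ meets a member of $\mathcal U_n$. Hence $H_n$ is open and dense, and $Q=\bigcap H_n$ is a dense $G_\delta$ set.

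For $F\in Q$, choose $U_n\in\mathcal U_n$ such that $S$ maps a neighborhood of $F$ into $\widehat{U_n}$. Since $S(F)\in\bigcap\widehat{U_n}$, the sets $U_n$ have the finite intersection property. So $\bigcap\overline{U_n}=\{a\}$ for some $a\in T$. By compactness, every open $W\ni a$ contains some $U_1\cap\dots\cap U_n$, and then $S$ maps a neighborhood of $F$ into $\widehat W$. It follows that $S(F)=a$ and that $S$ is continuous at $F$.

Conversely, assume (1), and write $Q=\bigcap Q_n$ with $Q_n$ open and dense. We construct disjoint families $\mathcal V_n$ of open subsets of $T$ with dense unions. Each $W\in\mathcal V_n$ will have an attached open set $\mathcal O_n(W)$ that controls it. Start with $\mathcal V_0=\{T\}$ and $\mathcal O_0(T)=\mathcal M$.

Given $W\in\mathcal V_{n-1}$, call a nonempty open set $W'$ *admissible* if $\overline{W'}\subset W$ and $W'$ is controlled by an open set $\mathcal O'$ with
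$$\operatorname{diam}\mathcal O'<1/n,\qquad\overline{\mathcal O'}\subset\mathcal O_{n-1}(W)\cap Q_n.\tag{3.1}$$
Every nonempty open $N\subset W$ contains an admissible set. To see this, choose a nonempty open $N'$ with $\overline{N'}\subset N$. There is a nonempty open $\mathcal O'\subset\mathcal O_{n-1}(W)$ with $S(\mathcal O')\subset\widehat{N'}$, and we may shrink it so that (3.1) holds. By Lemma 2.3, $\mathcal O'$ controls some $W'$. Then $W'\subset\overline{N'}$, since otherwise Definition 2.1, applied to $W'\setminus\overline{N'}$, would contradict $S(\mathcal O')\subset\widehat{N'}$.

Take a maximal disjoint family of admissible sets in each $W\in\mathcal V_{n-1}$. Let $\mathcal V_n$ consist of all these sets, with the corresponding sets $\mathcal O'$ attached. Its union is dense.

Suppose the sets $W_n\in\mathcal V_n$ have the finite intersection property. Then they are nested, and $\bigcap\overline{W_n}=\bigcap W_n\ne\emptyset$. By (3.1) and completeness, the sets $\mathcal O_n(W_n)$ shrink to a point $F\in Q$. By Definition 2.1, any $a\in\bigcap W_n$ lies in the closure of $S(\mathcal O_n(W_n))$ for every $n$. Continuity of $S$ at $F$ forces $a=S(F)$. Hence $(\mathcal V_n)$ is shrinking. □

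**Corollary 3.1:** *If $V$ contains a dense completely metrizable subspace, then (1) holds for every $Y$ and $C$. In particular, it holds when $V$ is metrizable, or is a weakly compact subset of any Banach space with its weak topology.*

**Proof:** If $V_0$ is such a subspace, then $K(V_0)$ is completely metrizable and dense in $K(V)$. Every weakly compact subset of a Banach space contains a dense completely metrizable subspace [14, 15]. □

The metrizable case is Luo's theorem. Without some hypothesis on $V$, there may be no essential solutions at all.

**Example 3.1:** Let $X=V=[0,1]^\Gamma$ with $\Gamma$ uncountable, and let $F\in\mathcal M$ and $x\in S(F)$. As a continuous map into a metric space, $F$ depends on only countably many coordinates. Choose a coordinate $\gamma$ outside these, and $a\in[0,1]$ with $a\ne x_\gamma$. For $t>0$, all solutions for $F_t(x')=F(x')+t|x'_\gamma-a|e$ satisfy $x'_\gamma=a$. Hence $x$ is not essential.

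We next show that the two conditions in Theorem 3.1 differ. The space used is a resolution of the Cantor set in the sense of Fedorchuk [3].

**Theorem 3.2:** *There is a first countable compact Hausdorff space $V$ such that $K(V)$ contains a dense completely metrizable subspace but $V$ does not. On this feasible set, generic stability holds if and only if $C$ is not a half-space.*

**Proof:** Let $\Omega=\{0,1\}^{\mathbb N}$. For $s\ne t$ in $\Omega$, let $\Delta(s,t)$ be the first index at which they differ. Put $V=\Omega\times\{0,1\}$ and $\pi(t,i)=t$. For $t\in\Omega$ define $g_t:V\to\{0,1\}$ by
$$g_t(t,i)=i,\qquad g_t(s,i)=\Delta(s,t)\bmod2\quad(s\ne t).$$
Give $V$ the weakest topology in which $\pi$ and all $g_t$ are continuous. This topology is Hausdorff. For $s\ne t$, the function $g_s$ is constant on the $\pi$-preimage of a neighborhood of $t$. Hence the sets
$$N_n(t,i)=\{(t,i)\}\cup\pi^{-1}\{s\ne t:\ \Delta(s,t)\ge n,\ \Delta(s,t)\equiv i\ (\mathrm{mod}\ 2)\}$$
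form a neighborhood base at $(t,i)$. An ultrafilter with $\pi$-limit $t$ and $g_t$-limit $i$ converges to $(t,i)$, so $V$ is compact. Note also that

$(*)$ every nonempty open subset of $V$ contains $\pi^{-1}(N)$ for some nonempty clopen $N\subset\Omega$.

Suppose $V$ has a shrinking sequence $(\mathcal U_n)$. Let $G_n$ be the union of the open sets $N\subset\Omega$ for which $\pi^{-1}(N)$ lies in a member of $\mathcal U_n$. By $(*)$, $G_n$ is dense, so there is $t\in\bigcap G_n$. For every $n$, some member of $\mathcal U_n$ contains both $(t,0)$ and $(t,1)$, contrary to Definition 1.3. By Lemma 1.2, $V$ has no dense completely metrizable subspace.

Now let $\mathcal Z_n$ consist of those $L\in K(\Omega)$ with the following property: for every $t\in L$ and $i\in\{0,1\}$, there is $s\in L\setminus\{t\}$ with $\Delta(s,t)\ge n$ and $\Delta(s,t)\equiv i\pmod 2$. By compactness of $L$, these points can be chosen with $\Delta(s,t)\le q$ for a single $q$. Every $L'$ with the same set of initial segments of length $q$ as $L$ then lies in $\mathcal Z_n$. So $\mathcal Z_n$ is open, and $\mathcal Z=\bigcap\mathcal Z_n$ is completely metrizable. It contains every nonempty clopen subset of $\Omega$.

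Let $L\in\mathcal Z$, and let $A\in K(V)$ satisfy $\pi(A)=L$. For $t\in L$, every $N_n(t,i)$ contains a whole fiber over a point of $L$, and so meets $A$. Since $A$ is closed, $A=\pi^{-1}(L)$.

The map $A\mapsto\pi(A)$ from $K(V)$ onto $K(\Omega)$ is continuous and closed. We have just shown that it is one-to-one on the preimage $\mathcal D$ of $\mathcal Z$. Therefore $\mathcal D$ is homeomorphic to $\mathcal Z$. By $(*)$, every nonempty basic open subset of $K(V)$ contains a set $\pi^{-1}(L)$ with $L$ clopen. Hence $\mathcal D$ is dense. The last assertion follows from Theorem 3.1. □

## 4 Modulus of Stability of the Weakly Efficient Solution Set

In this section $(X,d)$ is a compact metric space and $V$ is infinite. For $k\ge0$, the entropy number $\delta(k)$ is the least radius such that at most $2^k$ closed balls of that radius, centered in $V$, cover $V$. It is positive and nonincreasing, and tends to $0$.

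**Definition 4.1:** The modulus of stability of $F\in M$ is
$$\omega_F(r)=\sup\{h(S(F),S(F')):F'\in M,\ \rho(F,F')\le r\}.$$

Thus $F$ is essential exactly when $\omega_F(r)\to0$ as $r\to0$. In the next theorem one random perturbation serves for every $F$. This is the notion of "almost every" known as prevalence [8].

**Theorem 4.1:** *There is a random continuous function $\varphi:X\to\mathbb R$, whose law depends only on $(X,d)$ and $V$, with the following properties. For every $Y$, $C$, $e$ and $F\in M$, the problem $F_\varphi=F-\varphi e$ almost surely satisfies:*

1. *$F_\varphi$ is essential relative to $M$.*
2. *If $\dim Y=m<\infty$, then for every $0<\beta<1/m$ and all sufficiently small $r>0$,*
$$\omega_{F_\varphi}(r)\le4\,\delta(r^{-\beta}).$$

**Proof:** For $n\ge1$ put
$$k_n=2^n,\qquad\delta_n=\delta(k_n),\qquad\alpha_n=n^{-2},\qquad\sigma_n=\frac{\alpha_n}{2k_n}.$$
Choose points $x_{ni}\in V$, $1\le i\le2^{k_n}$, whose closed $\delta_n$-balls cover $V$. Let $E_{ni}$ be independent exponential variables of mean $1$, and define
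$$b_{ni}(x)=\alpha_n\min\{3,\,d(x,x_{ni})/\delta_n\},\qquad\varphi_n=\max_i(\sigma_nE_{ni}-b_{ni}),\qquad\varphi=\sum_n\varphi_n.$$
The event $\mathcal E_n=\{\sigma_n\max_iE_{ni}\le\alpha_n\}$ fails with probability at most $2^{k_n}\exp(-2k_n)$. So it almost surely holds for all large $n$. On $\mathcal E_n$ we have $|\varphi_n|\le3\alpha_n$, so the series converges uniformly almost surely.

Fix $n$, and omit it from $x_{ni}$, $b_{ni}$, $E_{ni}$ and $\sigma_n$. Call $i$ *active* at $x\in V$ if it attains the maximum in $\varphi_n(x)$. Since $\varphi_n\ge-\alpha_n$ on $V$, on $\mathcal E_n$ an active index satisfies $b_i(x)\le2\alpha_n$. Thus
$$d(x,x_i)\le2\delta_n\quad\text{if $i$ is active at $x$ and $\mathcal E_n$ holds}.\tag{4.1}$$
With $\psi=\varphi-\varphi_n$, define
$$u_i(w)=\min_{x\in V}\big[p_F(x,w)-\psi(x)+b_i(x)\big]-\sigma E_i,\qquad\gamma_i=\max_{w\in F(V)}\Big[\min_{l\ne i}u_l(w)-u_i(w)\Big].$$
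Let $w_i\in F(V)$ attain $\gamma_i$. Since $p_{F_\varphi}(x,w)=p_F(x,w)-\varphi(x)$, we have
$$\min_{x\in V}p_{F_\varphi}(x,w)=\min_lu_l(w),\qquad u_i(w)\le p_{F_\varphi}(x,w)\ \text{ if $i$ is active at $x$}.\tag{4.2}$$

*Step 1. If $\mathcal E_n$ holds and $|\gamma_i|>4r$ for all $i$, then $\omega_{F_\varphi}(r)\le4\delta_n$.*

Let $F'$ and $F''$ be within $r$ of $F_\varphi$. Let $x\in S(F')$, and let $i$ be active at $x$. By Lemma 2.1, $x$ minimizes $p_{F'}(\cdot,y)$ on $V$ for some $y\in F'(x)$. Choose $w\in F(x)$ with $\|w-\varphi(x)e-y\|\le r$. By (2.1), $p_{F'}(\cdot,y)$ differs from $p_{F_\varphi}(\cdot,w)+\varphi(x)$ by at most $2r$. So $x$ minimizes $p_{F_\varphi}(\cdot,w)$ up to $4r$. By (4.2), $\gamma_i\ge-4r$, and hence $\gamma_i>4r$.

Now let $x''$ minimize $p_{F''}(\cdot,w_i)$ on $V$. Then $x''\in S(F'')$, and $x''$ minimizes $p_{F_\varphi}(\cdot,w_i)$ up to $2r$. If $l$ is active at $x''$, (4.2) gives $u_l(w_i)\le u_i(w_i)+2r$, which forces $l=i$. By (4.1), $d(x,x'')\le4\delta_n$. By symmetry, $h(S(F'),S(F''))\le4\delta_n$.

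*Step 2. Proof of (1).* The variable $\gamma_i-\sigma E_i$ is independent of $E_i$. Hence, almost surely, $\gamma_i\ne0$ for all $i$ and $n$. Step 1 and $\delta_n\to0$ give (1).

*Step 3. Proof of (2).* An exponential variable $E$ of mean $1$ satisfies, for all real $c$ and $t>0$,
$$\mathbb P(c\le E\le c+t)\le t\,\mathbb P(E\ge c)\le8t\,\mathbb P(E\ge c+2).$$
Suppose $4r\le\sigma$. Conditioning on all variables other than $E_i$, we obtain
$$\mathbb P(|\gamma_i|\le4r)\le\frac{64r}{\sigma}\,\mathbb P(\gamma_i\ge\sigma).\tag{4.3}$$

If $\gamma_i\ge\sigma$ and $\gamma_l\ge\sigma$ with $i\ne l$, then $u_l-u_i$ is at least $\sigma$ at $w_i$ and at most $-\sigma$ at $w_l$. This function is $2$-Lipschitz and invariant under translation along $e$. So the images of $w_i$ and $w_l$ in $Y/\mathbb Re$ are at least $\sigma$ apart. They lie in the image of $F(V)$, a fixed bounded set in a space of dimension $m-1$. Therefore at most $c_F\sigma^{1-m}$ indices satisfy $\gamma_i\ge\sigma$, where $c_F$ is nonrandom and independent of $n$. Summing (4.3) gives
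$$\mathbb P\big(\min_i|\gamma_i|\le4r\big)\le64c_F\,r\,\sigma^{-m}.$$

Take $r_n=\sigma_n^m/(4n^2)$. By the Borel–Cantelli lemma and Step 1, almost surely $\omega_{F_\varphi}(r_n)\le4\delta_n$ for all large $n$. If $0<\beta<1/m$, then $r_{n+1}^{-\beta}\le k_n$ for large $n$. For $r_{n+1}<r\le r_n$ we conclude that
$$\omega_{F_\varphi}(r)\le4\delta(k_n)\le4\delta(r^{-\beta}).\qquad\square$$

We now give a lower bound, valid for any choice of random perturbation. It already holds for single-valued problems.

**Theorem 4.2:** *Let $m\ge2$, $Y=\mathbb R^m$ with the maximum norm, and $C=\mathbb R^m_+$. Let $\mu$ be a Borel probability measure on $M_1=C(X,\mathbb R^m)$, and let $0<\theta<1$. There are $f\in M_1$ and a set of $\mu$-measure greater than $\theta$ such that, for every $\varphi$ in this set and every $\beta>1/m$,*
$$\omega_{f+\varphi}(r)\ge\tfrac14\,\delta(r^{-\beta})\qquad\text{for arbitrarily small }r>0.$$

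**Proof:** Put $e=(1,\dots,1)$ and $\ell(y)=y_1+\dots+y_m$. Inequalities between vectors, including strict ones, hold in every coordinate.

Choose a compact $\mathcal K\subset M_1$ with $\mu(\mathcal K)>\theta$. There is a continuous nondecreasing function $\tau$ with $\tau(0)=0$ such that
$$\|\varphi(x)-\varphi(x')\|\le\tau(d(x,x'))\qquad(\varphi\in\mathcal K).$$

*Step 1. A base point.* For each integer $k$, the set $V$ contains a set $P_k$ of $2^k$ points at mutual distances at least $\delta(k)$. Otherwise a maximal such set would, by compactness, give a cover by at most $2^k$ balls of smaller radius.

Let $x_0$ lie in the support of a weak$^*$ subsequential limit of the uniform distributions on the sets $P_k$. For each $t>0$, the open ball $B(x_0,t)$ then contains at least $2^{k/2}+1$ points of $P_k$ for infinitely many $k$. Adding a constant to an objective does not change $\omega$, so we normalize $\varphi(x_0)=0$.

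*Step 2. A near tie at one scale.* Fix $0<s\le1/(2m)$ and $t>0$ with $\tau(t)\le s/20$. Put
$$q=s(-1,1,0,\dots,0),\qquad J(\kappa)=q+[-\kappa s,\kappa s]^m.$$
For $k$ as in Step 1, set
$$R=\delta(k)/4,\qquad\sigma=1/k,\qquad A=m\log k,\qquad r=(A\sigma)^m.$$
The set $P=\{x\in P_k:2R\le d(x,x_0)<t\}$ has at least $2^{k/2}$ points.

Let $\Pi$ be a Poisson process on $P\times J(1/4)$. Its intensity is the product of the uniform probability on $P$ and $\sigma^{-m}\exp(\ell(z)/\sigma)\,dz$. For $(x,z)\in\Pi$ and $\varphi\in\mathcal K$, call $x$ the *site* and $z+\varphi(x)\in J(1/3)$ the *value*. We claim that, as $k\to\infty$, the following hold with probability tending to $1$, uniformly in $\varphi\in\mathcal K$:

(i) The points of $\Pi$ have distinct sites.

(ii) There are values $y'<y$ such that no value is $\le y-re$.

The total intensity is at most $\exp(ms/(4\sigma))\le\exp(k/8)$. So (i) fails with probability at most $\exp(k/4)\,2^{-k/2}$, which tends to $0$.

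By the mapping theorem [9], the values form a Poisson process. Its density $\Lambda$ vanishes outside $J(1/3)$ and satisfies
$$\Lambda(y)\le\sigma^{-m}\exp\big((\ell(y)-b)/\sigma\big),\quad\text{with equality on }J(1/5).$$
Here $\exp(-b/\sigma)$ is the average of $\exp(-\ell(\varphi(x))/\sigma)$ over $x\in P$, so $|b|\le ms/20$. Integrating first in the last coordinate, we find that the probability of a value with $\ell(y)<b-A\sigma$ is at most $\sigma^{1-m}\exp(-A)=1/k$.

Consider the points
$$a=q+\frac bm\,e+\Big(\zeta_1,\dots,\zeta_{m-1},-\sum_i\zeta_i\Big),\qquad\zeta_i\in2A\sigma\mathbb Z,\quad|\zeta_i|\le\frac s{20m}.$$
They lie in $J(1/10)$ and satisfy $\ell(a)=b$. There are at least $(s/(40mA\sigma))^{m-1}$ of them. The simplices
$$\Sigma_a=\{y\le a:\ \ell(y)\ge b-A\sigma\}\subset a-[0,A\sigma]^m$$
are disjoint, and each has intensity at most $1$. For large $k$ we have $r\le\sigma$, because $m\ge2$. Also, for large $k$, each $\Sigma_a$ lies in $J(1/5)$ and contains the cube $a-[0,2\sigma]^m$, on which $\Lambda\ge\sigma^{-m}\exp(-2m)$.

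Consider the event that $\Sigma_a$ contains exactly two values $y,y'$, and that
$$y\in a-[0,\sigma]^m,\qquad y-y'\in(0,r)\times(0,\sigma)^{m-1}.$$
Its probability is at least
$$\exp(-1)\cdot\sigma^m\cdot r\sigma^{m-1}\cdot\sigma^{-2m}\exp(-4m)=\exp(-1-4m)\,r/\sigma.$$
These events are independent for different $a$. The probability that none occurs is therefore at most $\exp(-c_ms^{m-1}A)$ with $c_m>0$, and this tends to $0$.

Suppose one of them occurs and no value has $\ell<b-A\sigma$. Then $y$ and $y'$ are the only values that are $\le y$. Since $y'_1>y_1-r$, (ii) holds. This proves the claim.

*Step 3. Construction of $f$.* Put $s_n=4^{-n}/m$, and apply Step 2 recursively, marking the objects of level $n$ with the index $n$. Choose $t_n$ with $\tau(2t_n)\le s_n/20$ and, if $n>1$, with $2t_n<R_{n-1}$. Then choose $k_n\ge n$ so that, for each $\varphi\in\mathcal K$, (i) or (ii) fails with probability at most $2^{-n}$.

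Take the processes $\Pi_n$ independent. By the Borel–Cantelli lemma and Fubini's theorem, we can fix a realization such that, for $\mu$-almost every $\varphi\in\mathcal K$, both (i) and (ii) hold for all large $n$. Discard the finitely many $\Pi_n$ that violate (i).

For $(x,z)\in\Pi_n$, call the open ball $B(x,R_n)$ its *well*. The wells of level $n$ are disjoint and lie in the shell $R_n\le d(\cdot,x_0)\le2t_n$. These shells are disjoint and shrink to $x_0$.

Choose a continuous function $g\ge\tau$ with $g(0)=0$ and $g=3s_n$ on $[R_n,2t_n]$. Linear interpolation in the gaps between these intervals preserves $g\ge\tau$. Outside the wells put $f(x')=g(d(x',x_0))e$. In the well of $(x,z)\in\Pi_n$ put
$$f(x')=z+\lambda(x')(3s_ne-z),\qquad\lambda(x')=\min\Big\{1,\ \frac{\tau(d(x',x))}{s_n}+\frac{d(x',x)}{R_n}\Big\}.$$
The two formulas agree on the boundaries of the wells, and $\|f\|\le3s_n$ in the wells of level $n$. Hence $f$ is continuous.

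Let $\varphi\in\mathcal K$ and $F=f+\varphi$. Outside the wells, $F\ge0$. In the well with site $x$ and value $y$, we have $F(x)=y$ and $F\ge y$. Where $\lambda<1$, this follows from $3s_ne-z\ge s_ne$ and the definition of $\tau$. Where $\lambda=1$, it follows from $F\ge2s_ne\ge y$.

*Step 4. A jump of the solution set.* Suppose (i) and (ii) hold at level $n$, and let $x$ be the site of $y$. Throughout the well of $x$ we have $F\ge y>y'$, and $y'\in F(V)$. Hence $\operatorname{dist}(x,S(F))\ge R_n$.

Let $F'=F-r_n\chi e$, where $\chi:X\to[0,1]$ is continuous, equals $1$ at $x$, and vanishes outside this well. Inside the well, $F'\ge y-r_ne=F'(x)$. At each point outside it, $F'$ is bounded below by $0$ or by another value $y''$. None of these lower bounds is $\le y-r_ne$:

- For $0$, this is because $y_1<0$.
- For values of level $n$, it follows from (ii).
- For values of higher level, $y''_1\ge-s_n/3>y_1$.
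- For values of lower level, $y''_2\ge8s_n/3>y_2$.

Thus $x\in S(F')$, and $\omega_F(r_n)\ge R_n=\delta(k_n)/4$. Finally, $r_n=(m\log k_n/k_n)^m\to0$. If $\beta>1/m$, then $r_n^{-\beta}\ge k_n$ for large $n$, so $\delta(k_n)\ge\delta(r_n^{-\beta})$. □

**Example 4.1:** Let $\dim Y=m$, and let $V$ be an infinite compact subset of $\mathbb R^n$. Then $\delta(k)=O(2^{-k/n})$. By Theorem 4.1, almost surely
$$\omega_{F_\varphi}(r)\le\exp(-r^{-\beta})\qquad\text{for every }0<\beta<1/m\text{ and all small }r.$$
In particular, $S$ is Hölder continuous at $F_\varphi$ with every exponent.

Now let $V=[0,1]^n$ and $C=\mathbb R^m_+$ with $m\ge2$. Then $\delta(k)\asymp2^{-k/n}$. By Theorem 4.2, for $\beta>1/m$ no random additive perturbation gives this estimate almost surely for every objective.

In the same way, suppose $\delta(k)\asymp k^{-a}$ and $C=\mathbb R^m_+$ with $m\ge2$. Then the supremum of the Hölder exponents that one random perturbation can guarantee for every objective is exactly $a/m$.

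**Remark 4.1:** Theorems 4.1 and 4.2 do not decide the endpoint $\beta=1/m$. The lower bound is proved only for the componentwise order with $m\ge2$.
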